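# The Ring Star Problem: Substitution of Facets and New Facet Classes

Claude

*Autonomous unpublished manuscript*

The Ring Star Problem asks for a cycle through a root and an assignment of the remaining vertices to that cycle, at least total cost. This article shows how facets of the associated polytope can be substituted into one another. Every facet other than the elementary bounds yields, after normalization, a new facet when a nonroot vertex is replaced by a cluster. If the vertex has positive weight in the facet, a second inequality can be placed on a proper subset of the cluster. Provided this inequality has a positive right-hand side, is valid for a polytope of path systems, and is not an assignment constraint, the result is a facet if and only if the inequality defines a facet of that polytope. The same criterion applies to cut inequalities with at least three vertices on the root side. The connectivity and odd-hole facets of Labbé, Laporte, Rodríguez Martín, and Salazar González follow as special cases, and several new explicit classes are derived.

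**Keywords:** median cycle; facets; node lifting; facility location

## 1. INTRODUCTION

Many telecommunications and transit networks have two layers. Some sites are joined by a ring, and each remaining site is attached directly to one of them. Designing such a network involves both a routing decision and a location decision, and strong linear relaxations need inequalities that link the two.

The basic model is the *Ring Star Problem* (RSP). Let $V$ be the vertex set of a complete graph, with a *root* $r\in V$. A *solution* consists of a *ring*, that is, a simple cycle through $r$ with at least three vertices, and an assignment of every other vertex to a ring vertex. Edges and assignments have costs, and their total is to be minimized. The *Traveling Salesman Problem* (TSP) is the case in which all vertices lie on the ring.

Labbé et al. [8] gave the first polyhedral analysis of the RSP. Besides elementary bounds, they found four classes of facets. The connectivity and 2-matching inequalities were lifted from the TSP polytope. An odd-hole inequality on three vertices, and its combination with a cut, were treated by induction from a computer enumeration. Sundar and Rathinam [13] extended the analysis to several depots. Kedad-Sidhoum and Nguyen [7] and Simonetti et al. [12] developed other formulations and cutting-plane algorithms. For related polytopes, Bauer [4] and Balas and Oosten [3] lifted TSP facets to cycle polytopes, and Leitner et al. [9] transferred location inequalities to connected facility location. We know of no earlier general rule for combining routing and location facets of the RSP.

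The purpose of this article is to give such a rule. Theorem 3.1 replaces a nonroot vertex of any facet, other than an elementary bound, by a cluster. When the vertex has positive weight, the theorem determines exactly which admissible inequalities on a proper subset of the cluster produce a facet. (Weight and admissibility are defined in Section 2.) Three of the four classes in [8] follow from our results over their full ranges, without enumeration. The fourth, the 2-matching class, serves as an input from which new facets are built.

Several ideas are borrowed. Substitution is modeled on Chvátal's operation for stable set polytopes [5]. Replacing a vertex by a cluster goes back to Grötschel and Padberg [6], and our normal form adapts the tight triangular form of Naddef and Rinaldi [10]. Deleting a vertex in order to work with paths is a device of Queyranne and Wang [11].

Section 2 presents the model and the substitution. Section 3 contains the polyhedral results, and Section 4 derives explicit classes of facets. Section 5 concludes.

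## 2. MATHEMATICAL MODEL

Assume that $n:=|V|\ge4$. Let $x_{ij}=1$ if edge $[i,j]$ is on the ring. For $i\neq r$ and $j\in V$, let $y_{ij}=1$ if $i$ is assigned to $j$, where $y_{ii}=1$ means that $i$ is on the ring. We treat $y_{rr}$ as the constant 1. For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with one end in $S$. Write $x(E'):=\sum_{e\in E'}x_e$ and $y(i:S):=\sum_{j\in S}y_{ij}$.

Let $P(V)$ be the convex hull of the solutions. Its affine hull is given by

$$x(\delta(i))=2y_{ii}\qquad\text{for all } i\in V,\tag{1}$$

$$y(i:V)=1\qquad\text{for all } i\in V\setminus\{r\}.\tag{2}$$

For $n\ge5$, this is [8, Proposition 3.1]. For $n=4$, it holds because the 12 solutions are affinely independent: three are tours, and each of the other nine has an assignment used by no other solution.

The *elementary bounds* are

$$x_{ij}\ge0,\qquad y_{ij}\ge0\quad(i\ne j),\qquad x_{ri}\le y_{ii}.\tag{3}$$

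Call a facet *regular* if it is not defined by one of them. Equivalently, each inequality (3) is strict for some solution on the facet. For $n\geq5$, the other facets found in [8] are

$$x(\delta(S))\ge2y(i:S),\tag{4}$$

$$x(E(H))+x(T)\le\sum_{i\in H}y_{ii}+\frac{|T|-1}{2},\tag{5}$$

$$y_{ij}+y_{jk}+y_{ki}\le1,\tag{6}$$

$$x(\delta(S))\ge2(y_{ij}+y_{jk}+y_{ki}).\tag{7}$$

In (4), $i\in S\subseteq V\setminus\{r\}$ and $2\le|S|\le n-3$. In (5), $H\subset V$ and $T\subset\delta(H)$ is a matching of odd size at least three. In (6) and (7), $i,j,k$ are distinct nonroot vertices. In (7), they belong to $S\subseteq V\setminus\{r\}$, and $4\le|S|\le n-3$.

### Path Systems

Let $\emptyset\ne U\subseteq V\setminus\{r\}$. The *variables of $U$* are the $x_{ij}$ and $y_{ij}$ with $i,j\in U$. A *path system* on $U$ is a possibly empty collection of vertex-disjoint paths in $U$, together with an assignment of some of the other vertices of $U$ to vertices on these paths. A path may be a single vertex, which is then both of its ends. Vertices on the paths are *open* and have $y_{ii}=1$. The number of paths is

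$$h_U:=\sum_{i\in U}y_{ii}-x(E(U)).$$

By (1), $h_U=x(\delta(U))/2$ on $P(V)$. A *chain* is a path system with exactly one path.

Restricting a solution, or a path system on a larger set, to the variables of $U$ gives a path system on $U$. Let $F(U)$ be the convex hull of the path systems on $U$. It is full-dimensional, since for each variable there are two path systems that differ only in that variable.

Linear functions below have no constant term. A linear function $f$ of the variables of $U$ is *admissible on $U$* if $f\le1$ is valid for $F(U)$ and $f$ is not of the form $y(i:U)$. It is a *seed* if, in addition, $f\le1$ defines a facet of $F(U)$.

### Substitution

Let $v\in S\subseteq V\setminus\{r\}$ with $2\le|S|\le n-3$. Put $W:=V\setminus S$ and $V':=W\cup\{v\}$. Any inequality for $P(V')$ can be written as

$$\psi(x,y)\ge\gamma+\lambda y_{vv},\tag{8}$$

where $\psi=\sum a_{ij}x_{ij}+\sum\mu_{ij}y_{ij}$ does not involve $y_{vv}$. For distinct $p,q\in W$, let $\Delta(p,q):=a_{pv}+a_{vq}-a_{pq}$. We say that (8) is in *normal form at $v$* if

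$$\min_{p\in W}\mu_{vp}=0\qquad\text{and}\qquad\min\Big\{\lambda,\ \min_{p\ne q}\Delta(p,q)\Big\}=0,\tag{9}$$

and we then call $\lambda$ the *weight* of $v$. Every inequality can be put in this form. A multiple of (2) at $v$ achieves the first condition, and a multiple of (1) at $v$ shifts $\lambda$ and all the $\Delta(p,q)$ by the same amount.

For a vector $(x,y)$ on $V$, define its *contraction* $(\bar x,\bar y)$ on $V'$ by

$$\bar x_{pv}:=\sum_{s\in S}x_{ps}\quad(p\in W),\qquad \bar y_{pv}:=y(p:S)\quad(p\in W\setminus\{r\}).$$

All other variables, including the $y_{vp}$, keep their values. Given a linear function $f$ of the variables of $S$, the *substitution inequality* is

$$\psi(\bar x,\bar y)\ge\gamma+\lambda f(x,y).\tag{10}$$

We call (8) a *host* in either of two cases:

- It is in normal form at $v$ and defines a regular facet of $P(V')$.
- It is the *degree inequality* $x(\delta(v))\ge2y_{vv}$, for which $\lambda=2$.

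In the second case, (10) is the *cut inequality*

$$x(\delta(S))\ge2f(x,y).\tag{11}$$

## 3. POLYHEDRAL ANALYSIS

Contracting $S$ can produce a ring with only two vertices, so we first deal with such rings. A *degenerate solution at $u\neq r$* has $x_{ru}=2$, no other edge, $y_{uu}=1$, and every other nonroot vertex assigned to $r$ or $u$. It satisfies (1) and (2).

**Lemma 3.1.** *Let $D$ be a degenerate solution at $u$, and let $Z$ be a solution with $x_{ru}<y_{uu}$. Then $D+Z=Z_1+Z_2$ for two solutions $Z_1$ and $Z_2$. Consequently, an inequality defining a regular facet holds for all degenerate solutions.*

**Proof.** The ring of $Z$ consists of two paths from $r$ to $u$, each with an interior vertex. Close each path with $[r,u]$ to obtain the rings of $Z_1$ and $Z_2$. Suppose that $i\notin\{r,u\}$ is assigned to $j$ in $Z$ (possibly $j=i$) and to $j'$ in $D$. If $j$ is on the first ring, assign $i$ to $j$ in $Z_1$ and to $j'$ in $Z_2$. Otherwise, do the reverse. This proves the identity. For the last statement, choose $Z$ on the facet and use $D=Z_1+Z_2-Z$. ■

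The next lemma collects what is needed inside the cluster. A path system is *tight* if it satisfies $f=1$.

**Lemma 3.2.** *Let $v\in S\subseteq V\setminus\{r\}$ with $|S|\ge2$. Let $f$ be either $y(i:S)$ for some $i\in S$ or a seed on a set $U\subseteq S\setminus\{v\}$. Then, among the path systems on $S$,*

*(i) for each $s\in S\setminus\{v\}$, some tight chain has ends $s$ and $v$;*

*(ii) in some tight chain, $v$ is assigned to another vertex;*

*(iii) some tight system has exactly two paths and has $v$ open;*

*(iv) each variable of $S$ equals 1 in some tight chain; and*

*(v) every linear function that is constant on the tight chains is a linear combination of $f$ and $h_S$.*

**Proof.** We begin with two facts about a seed $f$. First, the tight systems on $U$ affinely span a hyperplane that misses the origin. Hence

$$\text{no nonzero linear function of the variables of $U$ vanishes on all tight systems on $U$.}\tag{12}$$

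Second, by (12), each edge of $E(U)$ lies in a tight system, and deleting it shows that its coefficient in $f$ is nonnegative. Thus, joining the paths of a tight system end to end, in any order and orientation, gives a tight chain, and the added edges have coefficient zero in $f$. We call this chain a *completion*.

Call a vertex *spare* if it lies in $S\setminus\{i\}$ when $f=y(i:S)$, or in $S\setminus U$ when $f$ is a seed. We claim that, for every spare $z$ and every $s\in S\setminus\{z\}$, some tight chain has $s$ as an end and leaves $z$ unassigned. There are three cases.

- If $f=y(i:S)$, open only $s$, and assign $i$ to $s$ if $i\ne s$.
- If $f$ is a seed and $s\in U$, apply (12) to $2y_{ss}-\sum_{u\in U\setminus\{s\}}x_{su}$. This gives a tight system in which $s$ ends a path. Take a completion with end $s$.
- If $f$ is a seed and $s\notin U$, append $s$ to a tight chain on $U$.

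In such a chain we may assign $z$ to $s$, append $z$ at either end, or open $z$ as a separate path, without changing $f$. At least one of any two vertices $s,v$ is spare, so (i) and (iii) follow. Statement (ii) follows if $v$ is spare. Otherwise $v=i$, and the chain of the first case, with $s\neq v$, has the required property.

Now let $g$ be linear and constant on the tight chains, and denote by $g[\cdot]$ its coefficient on a variable. The preceding moves give

$$g[y_{zs}]=0,\qquad g[x_{zs}]=-g[y_{zz}]\qquad\text{for all spare $z$ and all } s\ne z.$$

Hence $g[y_{zz}]$ is the same for all spare $z$. After subtracting a multiple of $h_S$, we may assume that $g[y_{zz}]=g[y_{zs}]=g[x_{zs}]=0$. Let $g_0$ be the value of $g$ on the tight chains.

If $f=y(i:S)$, only the variables $y_{is}$, $s\in S$, remain in $g$. The chains with one open vertex give $g[y_{is}]=g_0$, so $g=g_0f$.

Suppose that $f$ is a seed, and take $u\in U$ and a spare $z$. By (12), applied to $f-y(u:U)$, some tight system on $U$ leaves $u$ unassigned. Complete it and append $z$. Assigning $u$ to $z$ keeps the chain tight, so $g[y_{uz}]=0$. Thus $g$ involves only variables of $U$.

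Let $R$ be any tight system on $U$, and let $e$ be an edge added in a completion of $R$. Subdividing $e$ by $v$ gives another tight chain, so $g[x_e]=0$. Therefore $g(R)=g_0$, and (12) gives $g=g_0f$. This proves (v).

Every variable with an index outside $U$ equals 1 in one of the chains above, as does every variable when $f=y(i:S)$. The variables of $U$ are covered by (12) and completion. This proves (iv). ■

**Lemma 3.3.** *Let (8) be a host. Then $\psi(\bar x,\bar y)\ge\gamma+\lambda$ for every solution whose ring meets $S$. If $f\le1$ is valid for $F(S)$, then (10) is valid for $P(V)$.*

**Proof.** Suppose that the ring meets $S$. Its restriction to $S$ consists of one or more paths. Shrink one of them to $v$. Each other path lies between two distinct vertices $p,q\in W$; replace it by the edge $[p,q]$. Assign to $v$ all vertices of $W$ that were assigned to $S$, and assign $v$ to itself.

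We obtain a solution, or a degenerate solution, on $V'$ with $y_{vv}=1$. Since $\Delta\ge0$ and $\mu_{vp}\ge0$, its $\psi$-value is at most $\psi(\bar x,\bar y)$. It satisfies (8), by Lemma 3.1 for a regular facet and by (1) for the degree inequality. This gives the first assertion, and (10) follows because $\lambda\ge0$.

If the ring avoids $S$, then $f=0$ and the contraction is a solution with $y_{vv}=0$. So (10) follows from (8). ■

We will also use the following observation:

$$\begin{gathered}\text{If $r,v\notin U$, a linear combination of (1) and (2) that involves}\\ \text{only variables of $U$ and a constant has all multipliers zero.}\end{gathered}\tag{13}$$

Indeed, the coefficients of the $y_{ir}$ force the multipliers of (2) to vanish. The coefficients on the triangles $(r,v,i)$ do the same for (1).

We can now state the main result.

**Theorem 3.1.** *Let $v\in S\subseteq V\setminus\{r\}$ with $2\le|S|\le n-3$, and let (8) be a host.*

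*(a) If $f=y(i:S)$ for some $i\in S$, then (10) defines a regular facet of $P(V)$.*

*(b) Let $\lambda>0$, and let $f$ be admissible on $U\subseteq S\setminus\{v\}$. Then (10) defines a facet of $P(V)$ if and only if $f$ is a seed. In that case, the facet is regular.*

**Proof.** Validity follows from Lemma 3.3.

We first prove necessity in (b). If $f$ is not a seed, some nonzero linear function $g$ of the variables of $U$ vanishes on all tight systems on $U$. By Lemma 3.3, a solution satisfying (10) with equality either avoids $S$ or has $f=1$. In both cases, $g=0$. By (13), $g$ does not vanish on all of $P(V)$. So, if the face were a facet, it would equal $P(V)\cap\{g=0\}$. However, a solution with ring $(r,v,p)$, where $p\in W\setminus\{r\}$, has $g=f=0$ and satisfies (10) strictly by Lemma 3.3.

We prove (a) and sufficiency in (b) together. If $\lambda=0$, then (10) does not depend on $f$, and we take $f=y(v:S)$. Fix $p^*\in W$ with $\mu_{vp^*}=0$. A *host solution* is a solution on $V'$ that satisfies (8) with equality. Each bound (3) on $V'$ is strict for some host solution.

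A solution on $V'$ can be *expanded* to a solution on $V$ as follows.

- If $v$ is off the ring, assign the vertices of $S\setminus\{v\}$ to arbitrary ring vertices.
- If $v$ is on the ring, replace it by a tight chain, in either orientation. Vertices of $W$ that were assigned to $v$ go to arbitrary open vertices of the chain. Vertices left unassigned by the chain go to ring vertices in $W$. A chain that leaves $v$ unassigned is allowed only when $p^*$ is on the ring, and $v$ is then assigned to $p^*$.

By Lemma 3.2(i), an expansion always exists. Its contraction agrees with the original solution except possibly in $y_{vv}$ and $y_{vp^*}$, and its $f$-value is the original value of $y_{vv}$. Its slack in (10) therefore equals the original slack in (8).

In particular, (10) defines a proper face when the host is a facet. For the degree inequality, a ring $(r,v,p,s)$ with $p\in W$ and $s\in S$ shows the same.

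Let $\alpha x+\beta y=\ell$ hold for all solutions on this face. We show that it is a linear combination of (1), (2), and (10) written as an equation.

*Step 1: Assignments between $S$ and $W$.* For $p\in W$, take a host solution with $y_{vp}=1$. In its expansions, any $s\in S\setminus\{v\}$ can be assigned to $p$ or to $r$, so $\beta_{sp}=\beta_{sr}$. By subtracting multiples of (2), we may assume that

$$\beta_{sp}=0\quad(s\in S\setminus\{v\},\ p\in W),\qquad\beta_{vp^*}=0.$$

For $p\in W\setminus\{r\}$, expand a host solution with $y_{pv}=1$ by a chain with ends $s$ and $v$. Vertex $p$ can be assigned to either end, so $\beta_{ps}=\beta_{pv}$.

*Step 2: Edges between $S$ and $W$.* Let $d_p(s):=\alpha_{ps}-\alpha_{pv}$ for $p\in W$ and $s\in S$. Let $g$ be the part of $\alpha x+\beta y$ in the variables of $S$. Given $p$, take a host solution containing $[p,v]$, and let $q$ be the other neighbor of $v$.

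Expand it by a chain $R$ from Lemma 3.2(i) or (ii), with ends $s'$ and $s''$. By Step 1, the quantity

$$g(R)+d_p(s')+d_q(s'')$$

depends neither on $R$ nor on its orientation. Reversing the chains in (i) gives $d_p=d_q$. Thus, for every $p\in W$, the quantity $g(R)+d_p(s')+d_p(s'')$ is constant over these chains.

Take $p,p'\in W$ and put $\varepsilon:=d_p-d_{p'}$. Then $\varepsilon(s')+\varepsilon(s'')$ has a constant value $c$ over these chains, and $\varepsilon(v)=0$. The chains in (i) give $\varepsilon(s)=c$ for all $s\ne v$. Neither end of the chain in (ii) is $v$, so $2c=c$ and $\varepsilon=0$.

Hence $d_p$ does not depend on $p$. By subtracting multiples of (1) at the vertices of $S$, we may assume that $\alpha_{ps}=\alpha_{pv}$ for all $p\in W$ and $s\in S$. This does not affect Step 1.

*Step 3: Variables of $S$.* The equation now reads $\psi'(\bar x,\bar y)+g=\ell$, where $g$ involves only variables of $S$, and $\psi'$ involves neither $y_{vv}$ nor $y_{vp^*}$. A host solution containing $[v,p^*]$ can be expanded by every tight chain. Therefore $g$ is constant on the tight chains, and Lemma 3.2(v) gives $g=\kappa f+\rho h_S$.

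Using (1), replace $h_S$ by $\frac12\sum_{p\in W}\bar x_{pv}$ and absorb this term in $\psi'$. The equation becomes

$$\psi'(\bar x,\bar y)+\kappa f=\ell.\tag{14}$$

*Step 4: The host.* Applying (14) to expansions shows that every host solution satisfies $\psi'+\kappa y_{vv}=\ell$. Hence, identically in the variables of $V'$,

$$\psi'+\kappa y_{vv}-\ell=\theta(\psi-\gamma-\lambda y_{vv})+\omega\big(x(\delta(v))-2y_{vv}\big)+\nu\big(y(v:V')-1\big)+\Phi,$$

where $\Phi$ is a combination of (1) and (2) at vertices of $W$. For the degree inequality, we may take $\omega=0$. The coefficient of $y_{vp^*}$ gives $\nu=0$.

In this identity, replace $y_{vv}$ by $f$ and all other variables by their contractions. The equations at vertices of $W$ become the corresponding equations of $P(V)$. Thus (14) is the sum of $\theta$ times (10), a combination of (1) and (2), and the equation

$$\omega\big(x(\delta(S))-2f\big)=0.$$

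*Step 5: The multiplier $\omega$.* It remains to show that $\omega=0$ when the host is a regular facet. It suffices to find a solution on the face with $x(\delta(S))\ne2f$.

Suppose that $\lambda=0$. In a host solution containing $[v,p^*]$, replace $v$ by a single vertex $s\in S\setminus\{v\}$, which takes over the vertices assigned to $v$. Assign the rest of $S$ to $p^*$. This solution is on the face, with $x(\delta(S))=2$ and $f=y(v:S)=0$.

Suppose that $\lambda>0$. By (9), $\Delta(p,q)=0$ for some $p,q\in W$. Take a host solution containing $[p,q]$. Its ring contains $v$, since otherwise inserting $v$ in $[p,q]$ would violate (8). Take the system of Lemma 3.2(iii), put one of its paths in place of $v$, and insert the other in $[p,q]$. Assign its unassigned vertices to $r$. This solution is on the face, with $x(\delta(S))=4$ and $f=1$.

Hence (10) defines a facet. To see that it is regular, we exhibit solutions on it for which the bounds (3) are strict. Bounds within $W$ are covered by expansions of host solutions. Variables between $S$ and $W$ are covered by Steps 1 and 2, and variables of $S$ by Step 3 and Lemma 3.2(iv). For $x_{rs}\le y_{ss}$ with $s\in S$, expand a host solution with $x_{rv}<y_{vv}$ by a chain from Lemma 3.2(i). ■

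For the degree inequality, part (a) states that (4) is facet-defining. The condition $v\notin U$ in part (b) cannot be dropped, since (7) is not a facet when $|S|=3$ [8]. Regularity is also needed. The bound $x_{pq}\ge0$ has normal form $x_{pq}+\frac12x(\delta(v))\ge y_{vv}$, and its substitution inequality is the sum of that bound and half of (11).

The same criterion decides when $f\le1$ is itself a facet.

**Proposition 3.1.** *Let $f$ be admissible on $U\subseteq V\setminus\{r\}$, where $|U|\le n-2$. Then $f\le1$ defines a facet of $P(V)$ if and only if $f$ is a seed.*

**Proof.** Put $S:=V\setminus\{r\}$ and choose $v\in S\setminus U$. If $f$ is not a seed, take $g\neq0$ as at the start of the preceding proof. If the face were a facet, then $g-\theta(f-1)$ would be a combination of (1) and (2) for some $\theta$. By (13), it would be identically zero, which forces $\theta=0$ and $g=0$.

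Now let $f$ be a seed. Equations (1) and (2) determine $x_{rs}$ and $y_{sr}$ from the variables of $S$, and they identify the affine hull of $P(V)$ with the hyperplane $h_S=1$. Solutions correspond to chains with at least two open vertices, and degenerate solutions correspond to the other chains. The functions $f$ and $h_S$ are linearly independent, since $f\neq0$ and only $h_S$ involves $y_{vv}$. By Lemma 3.2(v), it suffices to show that each tight degenerate solution $D$ is an affine combination of tight solutions.

The open vertex $u$ of $D$ belongs to $U$, since $f(D)=1$. There is no seed on a single vertex, so $|U|\ge2$. By (12), some tight system on $U$ has an edge at $u$. Complete it and, if $u$ is an end, append $v$ at $u$. This gives a tight solution $Z$ with $x_{ru}<y_{uu}$. By Lemma 3.1, $D=Z_1+Z_2-Z$. Both $Z_1$ and $Z_2$ are tight, because $f(Z_1)+f(Z_2)=2$. ■

We next describe two sources of seeds. The first is the projection $L(U)$ of $F(U)$ on the $y$ variables. This is the prize-collecting location polytope of the complete digraph on $U$ (see, e.g., [2]).

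**Proposition 3.2.** *Let $f$ be admissible on $U$ and involve only $y$ variables. Then $f$ is a seed if and only if $f\le1$ defines a facet of $L(U)$ and every two vertices of $U$ are both open in some integer point of that facet.*

**Proof.** Being a seed is equivalent to (12). The two conditions are necessary by (12), applied to functions of $y$ and to each $x_{ij}$. Conversely, let $g$ vanish on all tight systems. By the second condition, for each edge there are two tight systems that differ only in that edge. So $g$ involves only $y$, and the first condition gives $g=0$. ■

The cone generated by $L(U)$ is given by $0\le y_{ij}\le y_{jj}$. Every facet of $L(U)$ other than these bounds and the constraints $y(i:U)\le1$ can therefore be written as $f\le1$ with $f$ admissible.

The second source is the ring star polytope itself. Let $U=V\setminus\{r\}$. By eliminating the $x_{ri}$ and $y_{ir}$ and adding a multiple of $h_U=1$, any inequality for $P(V)$ can be written as $f\le b$, where $f$ involves only variables of $U$ and its smallest edge coefficient is zero. We call this the *root form*.

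**Proposition 3.3.** *Let $U=V\setminus\{r\}$, and let $f\le b$ be the root form of a regular facet of $P(V)$. Then $b\ge0$ and $f\le b$ defines a facet of $F(U)$. If $b>0$, then $f/b$ is a seed.*

**Proof.** By Lemma 3.1, $f\le b$ holds for all chains. The edge coefficients are nonnegative, so it holds for all nonempty path systems.

Take an edge $e$ with coefficient zero, and a solution on the facet that uses $e$. Deleting $e$ from the corresponding chain gives a system $R$ with two paths and $f(R)=b$. Since $R$ is the sum of two chains, $b\le2b$. Thus $b\ge0$, and the inequality also holds for the empty system.

The given facet has dimension $\dim F(U)-2$ and lies in $h_U=1$, whereas $h_U(R)=2$. Hence $f\le b$ defines a facet of $F(U)$. Finally, $y(i:U)\le1$ is the bound $y_{ir}\ge0$, which regularity excludes. ■

It follows that any regular facet with $b>0$ can be substituted into any regular facet at a vertex of positive weight. The result is again regular, so the operation can be repeated.

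Hosts can be obtained from every facet $ax\ge a_0$ of the TSP polytope on $V'$ other than the bounds $0\le x_e\le1$. Write it in tight triangular form, so that $\min\Delta=0$ at each vertex. The TSP polytope is a face of $P(V')$. The given facet is therefore induced by some facet $ax+\sum_{i\ne j}\mu_{ij}y_{ij}\ge a_0$ of $P(V')$, which must be regular.

Let $\tau_v\le a_0$ be the least $a$-length of a tour of $V'\setminus\{v\}$. The solutions omitting only $v$ show that the weight of $v$ is $\min_{p\in W}\mu_{vp}\ge a_0-\tau_v$. So Theorem 3.1(b) applies at every nonroot vertex whose deletion shortens the optimal tour.

## 4. NEW CLASSES OF FACETS

We now derive facets with explicit coefficients, starting from two families of seeds. The proofs of Propositions 4.1–4.3 are given in the Appendix.

**Proposition 4.1.** *The following functions are seeds on $U\subseteq V\setminus\{r\}$.*

*(a) For $|U|=m\ge3$ and a permutation $\sigma$ of $U$ without fixed points,*

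$$f_\sigma:=\frac1{m-2}\sum_{i\in U}y\big(i:U\setminus\{i,\sigma(i)\}\big).$$

*(b) For $H$ and $T$ as in (5), with $U$ consisting of $H$ and the ends of the edges of $T$,*

$$f_{H,T}:=\frac{2}{|T|-1}\Big(x(E(H))+x(T)-\sum_{i\in H}y_{ii}\Big).$$

The inequalities $f_\sigma\le1$ belong to the $W$-2 class introduced by Avella and Sassano [1] for the $p$-median polytope. By Proposition 3.1, they define facets of $P(V)$ whenever $m\le n-2$. By Theorem 3.1, the inequalities

$$(m-2)\,x(\delta(S))\ge2\sum_{i\in U}y\big(i:U\setminus\{i,\sigma(i)\}\big),\tag{15}$$

$$x(E(H))+x(T)\le\sum_{i\in H}y_{ii}+\frac{|T|-1}{4}\,x(\delta(S))\tag{16}$$

define facets whenever $U\subsetneq S\subseteq V\setminus\{r\}$ and $|S|\le n-3$. For $m=3$, the inequalities $f_\sigma\le1$ and (15) are exactly (6) and (7), with the ranges obtained in [8].

Using (5) as a host gives combs in which each half of each tooth carries its own inequality.

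**Proposition 4.2.** *Let $H\subset V$, and let $T_1,\dots,T_t\subseteq V\setminus\{r\}$ be disjoint, with $t\ge3$ odd. Suppose that the $2t$ parts $T_l\cap H$ and $T_l\setminus H$ are nonempty. For each part $B$, let $f_B$ be either $y(i:B)$ for some $i\in B$ or a seed on a proper subset of $B$. Then*

$$x(\delta(H))+\sum_{l=1}^tx(\delta(T_l))\ge1-t+2\sum_Bf_B\tag{17}$$

*defines a facet of $P(V)$.*

Bauer's comb inequalities for the cycle polytope [4] have a single variable $y_{ii}$ in place of each $f_B$. They are dominated by (17) as soon as some part has two vertices.

Substitution at vertices of weight zero turns location facets into facets with several cuts.

**Proposition 4.3.** *Let $S_1,\dots,S_m\subseteq V\setminus\{r\}$ be disjoint, with $m\ge3$, and suppose that their union $N$ has at most $n-2$ vertices. Let $i_l\in S_l$ for each $l$, and let $\sigma$ be a permutation of $\{1,\dots,m\}$ without fixed points. Then*

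$$\sum_{l=1}^mx(\delta(S_l))\ge2\sum_{l=1}^my\big(i_l:N\setminus S_{\sigma(l)}\big)-2(m-2)\tag{18}$$

*defines a facet of $P(V)$.*

## 5. CONCLUSIONS

We have shown that every regular facet of the ring star polytope yields a regular facet when a nonroot vertex is replaced by a cluster. At a vertex of positive weight, we have characterized the admissible inequalities on a proper subset of the cluster that give facets. The connectivity and odd-hole facets of [8] are special cases, and (15)–(18) give further explicit classes. The characterization concerns the inserted inequality only: we do not claim that the host must be a facet whenever (10) is one.

For a given seed on $U$, the most violated inequality (11) with $S\supseteq U$ is found by one minimum cut between $U$ and the root, as was done for (7) in [8]. The choice of seeds and their computational value remain to be studied.

## APPENDIX

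**Proof of Proposition 4.1.** (a) If $j$ is the only open vertex, neither $j$ nor $\sigma^{-1}(j)$ contributes to the sum defining $f_\sigma$. If two or more vertices are open, at most $m-2$ vertices contribute. So $f_\sigma$ is admissible.

Any two vertices $j,k$ form the open set of a tight point of $L(U)$, since every other vertex $i$ can be assigned to one of them different from $\sigma(i)$. By Proposition 3.2, it remains to show that a linear function $g$ of $y$ vanishing on all tight points is zero.

Fix $i$, open $\sigma(i)$, and assign the other $m-2$ vertices to $\sigma(i)$. The point is tight whether $i$ is unassigned, open, or assigned to $\sigma(i)$. Hence $g[y_{ii}]=g[y_{i\sigma(i)}]=0$. The tight points with two open vertices show that $g[y_{ij}]$ has a common value $g_i$ for all $j\notin\{i,\sigma(i)\}$. They also give $\sum_{i\ne j,k}g_i=0$ for all $j\ne k$. Since $m\ge3$, the $g_i$ are all equal, and hence zero.

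(b) We first check that the facet (5) is always regular. Let $T_1,\dots,T_t$ be the vertex pairs of the edges of $T$. By (1), inequality (5) is equivalent to

$$x(\delta(H))+\sum_{l=1}^tx(\delta(T_l))\ge1-t+2\sum_{l=1}^t\sum_{i\in T_l}y_{ii}.\tag{19}$$

Write $T_1=\{v,v'\}$, $T_2=\{p,p'\}$, and $T_3=\{q,q'\}$, with $v\neq r$ and with $v,p,q$ on the same side of $H$. At $v$, we have

$$\Delta(v',p)=0,\qquad\Delta(p,q)=2,\qquad\Delta(p',q')=4.\tag{20}$$

Adding equations shifts all values of $\Delta$ equally, and for a bound (3), $\Delta$ takes at most two values. So (5) is regular.

By [8, Proposition 3.4], (5) defines a facet of $P(U\cup\{r\})$. With the $y$ terms moved to the left, it is in root form with $b=(|T|-1)/2>0$. Proposition 3.3 applies. ■

**Proof of Proposition 4.2.** In each part $B$, choose a vertex $v_B$, outside the set of the seed if $f_B$ is a seed. Delete the other vertices of the parts, and replace each $f_B$ by $y_{v_Bv_B}$. This gives the regular facet (19).

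Restore the parts with at least two vertices one at a time. Just before $B$ is restored, write the current inequality as (8) with $v=v_B$. Then $\lambda=2$ and $\mu_{vp}=0$ for all $p$.

The cut terms contribute nonnegatively to each $\Delta(p,q)$. The seeds already inserted have nonnegative edge coefficients, as shown in the proof of Lemma 3.2. They can therefore only decrease coefficients $a_{pq}$ inside restored parts, and so $\Delta\ge0$. The first equality in (20) still holds, because its three vertices lie in different parts.

The inequality is thus in normal form at $v$. By Theorem 3.1, substituting $f_B$ on $S=B$ gives a regular facet. The last substitution gives (17). ■

**Proof of Proposition 4.3.** Delete all vertices of $S_l\setminus\{i_l\}$, for each $l$. By (1), inequality (18) reduces to $f_\sigma\le1$ on at least $m+2$ vertices. It defines a facet by Propositions 3.1 and 4.1.

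This facet is regular. The differences $\mu_{ij}-\mu_{ir}$, $j\ne i$, are unaffected by adding (1) and (2). Here some of them are nonzero for each of $m\ge3$ vertices $i$, whereas for a bound (3) this happens for at most one vertex.

Restore the sets $S_l$ with at least two vertices one at a time. Before restoring $S_l$, put $v=i_l$ and use (2) to write

$$y\big(v:N\setminus S_{\sigma(l)}\big)=1-y\big(v:(V\setminus N)\cup S_{\sigma(l)}\big),$$

where all sets are restricted to the current vertices. The resulting inequality (8) has $\lambda=0$. It has $\Delta\ge0$, because its edge part is a sum of cuts. Also, $\mu_{vp}\in\{0,2\}$, with $\mu_{vi_k}=0$ for $k\notin\{l,\sigma(l)\}$.

The inequality is therefore in normal form at $v$, and Theorem 3.1(a) with $S=S_l$ gives a regular facet. By (2), this facet is the current form of (18) with $S_l$ restored. ■
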